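\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\KK{{\mathbb{K}}}
\def\FF{{\mathbb{F}}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\id}{id}

\title[Twin and No Show Paradoxes beyond the sphere]{The Twin Paradox and the No Show Paradox\\ beyond the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze proved that continuous aggregation on a round sphere suffers from the Twin Paradox (with at least three players) and from the No Show Paradox. We prove that the Twin Paradox is unavoidable on every compact connected absolute neighborhood retract with more than one point, for every compatible metric, when the number of players is at least five and exceeds the cup length of the space. Neither bound can be lowered in this class. On spheres, projective spaces and closed orientable surfaces, three players suffice for every compatible metric. The No Show Paradox is unavoidable on every closed Riemannian manifold. None of these results assumes anonymity or unanimity.
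\end{abstract}

\maketitle

\section*{Introduction}
This paper shows that two paradoxes of continuous aggregation, so far known on the round sphere, occur on much more general spaces of preferences. We work in the model of \cite{Chichilnisky80}, which has a mathematical precursor in \cite{Eckmann}: each of $k$ players reports a point of a space $X$, and a continuous map $f:X^k\to X$ selects the outcome.

\cite{Cheze} considered two requirements in this model. The Twin Condition asks that the outcome come strictly closer to a player when someone else adopts that player's position. The Participation Condition asks that it come strictly closer to a player who votes instead of abstaining. In both cases, an outcome already equal to the player's position must stay there. Ch\`eze proved that on $S^n$ with the great-circle distance no continuous rule for $k\geq3$ players satisfies the first condition, and no family of continuous rules satisfies the second. His proofs use antipodal points and the group $H_n(S^n)$, and he points out that they fail as soon as one point is deleted from the sphere.

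Our main result, Theorem \ref{Thm:main}, shows that the Twin Paradox requires neither a special metric nor a hole in the space. Let $X$ be a compact connected absolute neighborhood retract (ANR) with more than one point, for instance a finite polyhedron or a compact manifold with or without boundary. Let $c$ be its cup length over any field. Then, for every metric inducing the topology, no continuous rule satisfies the Twin Condition when
$$k\geq\max(5,c+1).$$
So five players suffice on a contractible $X$, and $\max(5,n+1)$ players on an $n$-dimensional polyhedron. Both terms of the maximum are needed. There is a rule for four players on an interval, and for each $k\geq2$ there is a rule for $k$ players on an (infinite-dimensional) compact connected ANR of cup length $k$.

On manifolds we can say more. Theorem \ref{Thm:closed} gives the impossibility for all $k\geq3$ and all compatible metrics on spheres, projective spaces and closed orientable surfaces. It therefore contains Ch\`eze's twin theorem. Theorem \ref{Thm:riem} gives it for all $k\geq 3$ on every closed Riemannian manifold if the rule is unanimous. It also shows that on the round sphere with one point deleted the paradox persists for $k\geq5$, without unanimity.

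For the No Show Paradox, Theorem \ref{Thm:noshow} replaces the sphere by an arbitrary closed Riemannian manifold. Theorem \ref{Thm:contractible} shows that a family of unanimous continuous rules on a compact connected ANR can avoid this paradox only if the space is contractible. We leave open whether some closed manifold admits a continuous rule with the Twin Condition for some $k\geq3$, and whether Theorem \ref{Thm:noshow} holds for all compatible metrics.

Conditions related to the Twin Condition were studied by \cite{Macintyre} on the circle and by \cite{DuddyPiggins} on the line. The latter assume scale invariance and obtain dictatorships. For strategy-proofness, which is a different requirement, \cite{ChenWang} recently proved that unanimous rules on boundaries of strictly convex bodies of dimension at least two are dictatorial. With finitely many alternatives, the No Show Paradox goes back to \cite{FishburnBrams}, and \cite{Moulin} studied both paradoxes for Condorcet rules.

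For anonymity and unanimity, the passage from spheres to general spaces was made by \cite{ChichilniskyHeal} and \cite{Weinberger}: a finite connected complex admits such a continuous rule for some $k\geq2$ exactly when it is contractible. Contractibility also governs continuous majority functions, see \cite{Samaga}. Theorem \ref{Thm:contractible} is a necessary condition of the same kind, whereas Theorem \ref{Thm:main} shows that the Twin Condition behaves differently. We know of no earlier extension of Ch\`eze's theorems beyond the round sphere.

From \cite{Cheze} we take two ideas: moving a group of players together while the others are frozen, and noticing that strictness forbids a farthest outcome. The other tools are adaptations of classical ones. Lemma \ref{lem:diagonal} uses the fixed point index with parameters, in the spirit of \cite{Dold74}. Lemma \ref{lem:sum} is a counting argument of Chevalley--Warning type, and Lemma \ref{lem:degree} uses a minimax level as in Lusternik--Schnirelmann theory.

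Section 1 treats the Twin Paradox and Section 2 the No Show Paradox. The standard facts that we use, labelled $(P_1)$ to $(P_6)$, are stated in an appendix.

\section{The Twin Paradox}
Throughout, a metric on a space is assumed to induce its topology. A closed manifold is compact, connected, without boundary and of positive dimension. A player at $x$ ranks outcomes by their distance to $x$. A rule is \emph{unanimous} if $f(x,\ldots,x)=x$ for all $x$.

\begin{Def}[Ch\`eze]
Let $(X,d)$ be a metric space. A rule $f:X^k\to X$ satisfies the \emph{Twin Condition} if, whenever $\mathbf x'$ is obtained from $\mathbf x=(x_1,\ldots,x_k)$ by replacing some $x_j\neq x_i$ by $x_i$, we have
$$d\big(f(\mathbf x'),x_i\big)\leq d\big(f(\mathbf x),x_i\big),$$
with strict inequality unless $f(\mathbf x)=x_i$.
\end{Def}

Let $\KK$ be a field. The \emph{cup length} $c_\KK(X)$ is the largest number of classes of positive degree in $H^*(X;\KK)$ whose product is nonzero. It is $0$ for a contractible space, $1$ for a sphere, and at most the dimension for a polyhedron or a manifold. Here is our main result.

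\begin{Thm}\label{Thm:main}
Let $X$ be a compact connected ANR with more than one point, endowed with any metric. If $k\geq5$ and $k>c_\KK(X)$ for some field $\KK$, then no continuous rule $f:X^k\to X$ satisfies the Twin Condition.
\end{Thm}

Neither hypothesis on $k$ can be weakened.

\begin{Thm}\label{Thm:sharp}
A continuous rule satisfying the Twin Condition exists
\begin{enumerate}
\item[(a)] for $k=4$, on $[0,1]$ with its usual metric;
\item[(b)] for each $k\geq2$, on some compact connected metric ANR whose cup length over every field is $k$.
\end{enumerate}
\end{Thm}

Fewer than five players can suffice on closed manifolds. Recall that every manifold is orientable over $\FF_2$.

\begin{Thm}\label{Thm:closed}
Let $M$ be a closed topological manifold, orientable over $\KK$ and endowed with any metric, and let $k\geq3$. No continuous rule $f:M^k\to M$ satisfies the Twin Condition in either of the following cases:
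\begin{enumerate}
\item[(a)] the algebra $H^*(M;\KK)$ is generated by one homogeneous class;
\item[(b)] $k>c_\KK(M)$, and $k\geq4$ if $\KK$ has characteristic $2$.
\end{enumerate}
\end{Thm}

Case (a) covers spheres and the real, complex and quaternionic projective spaces. Case (b) with $\KK=\QQ$ covers all closed orientable surfaces for all $k\geq3$.

For Riemannian distances, a mild hypothesis on the rule removes the dependence on cohomology. We write $\Cut(x)$ for the cut locus of $x$.

\begin{Thm}\label{Thm:riem}
Let $X$ be a connected open subset of a complete connected Riemannian manifold $M$ of positive dimension, with the distance of $M$. Let $k\geq3$, and let $f:X^k\to X$ be continuous and satisfy the Twin Condition. Suppose that
\begin{equation}\label{eq:cut}
f(e,\ldots,e)\notin\Cut(e)\quad\text{for at least one }e\in X.
\end{equation}
Then $X$ is not compact and $k\leq4$. If $k=4$, then $X$ is contractible.
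\end{Thm}

Hypothesis \eqref{eq:cut} holds for every unanimous rule. It is automatic in Euclidean and hyperbolic space, where cut loci are empty. It is also automatic in the round sphere, where $\Cut(e)=\{-e\}$. Indeed, as Ch\`eze observed, if $f(e,\ldots,e)=-e$, then moving one player away from $e$ would give an outcome at distance more than $\pi$ from $e$. Thus the punctured round sphere admits no continuous rule with the Twin Condition for $k\geq5$. It does admit one for $k=3$: identify it with $\RR^n$ and take the coordinatewise median, so that two twins always obtain their position.

\medskip
We begin the proofs by reducing to three players. A \emph{coalition} is a subset of $[k]=\{1,\ldots,k\}$. Choose three disjoint nonempty coalitions, place their members at $x$, $y$ and $z$ respectively, and freeze all other players at arbitrary positions. We call the resulting rule $F(x,y,z)$ a \emph{reduction} of $f$. If $f$ satisfies the Twin Condition, so does $F$. Indeed, the members of one coalition can join another one at a time. No step increases the distance from the outcome to their destination, and the first step decreases it unless it is already zero.

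A coalition is \emph{decisive} if, for every $x$, the outcome is $x$ whenever all its members report $x$.

\begin{Lem}\label{lem:basic}
Let $X$ have more than one point, let $k\geq 3$, and let $f:X^k\to X$ satisfy the Twin Condition.
\begin{enumerate}
\item[(a)] For every reduction $F$ and all $x\neq y$,
$$d\big(x,F(x,x,y)\big)<d(x,y)+d\big(y,F(x,x,y)\big).$$
In particular $F(x,x,y)\neq y$.
\item[(b)] A decisive coalition has at least $k-1$ members.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Put $a=F(x,x,y)$ and $b=F(x,y,y)$. The middle player can join either of the other two, so
$$d(x,a)\leq d(x,b)\leq d(x,y)+d(y,b)\leq d(x,y)+d(y,a).$$
If $a\neq y$, the last inequality is strict. If $a=y$, then $b=y\neq x$, and the first one is strict.

(b) Suppose that two players $i,j$ lie outside a decisive coalition. Place $i$ at $y$ and everybody else at $x\neq y$. The outcome is $x$, and it is still $x$ after $j$ joins $i$. This violates strictness.
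\end{proof}

Part (a) restricts fixed points, so we turn to the Lefschetz number $L$, see $(P_3)$.

\begin{Lem}\label{lem:diagonal}
Let $X$ be a compact connected ANR and $e\in X$. Let $G:X^2\to X$ be continuous with $G(x,y)\neq y$ whenever $x\neq y$. Then
$$L\big(x\mapsto G(x,x)\big)=\chi(X)\,L\big(y\mapsto G(e,y)\big).$$
\end{Lem}

\begin{proof}
By $(P_1)$, we may regard $X$ as a subset of a Banach space, with a retraction $r:W\to X$ of an open set $W$. Choose $\delta>0$ such that $W$ contains all points at distance at most $2\delta$ from $X$. By the hypothesis and compactness, there is $\eta\in(0,\delta/4)$ such that, for $x,w\in X$,
$$\|G(x,w)-w\|<\eta\ \Longrightarrow\ \|w-x\|<\delta/4.$$
Choose $\varepsilon\in(0,\delta/4)$ such that $\|r(y)-p\|<\eta$ whenever $p\in X$ and $\|y-p\|<\varepsilon$. By $(P_1)$, there is a continuous map $s$ from $X$ to a subspace $E$ of finite dimension $N\geq1$ with $\|s(x)-x\|<\varepsilon$ for all $x$. Put $U=W\cap E$. Then $s(X)\subset U$, and applying $r$ to the segments $[x,s(x)]$ shows that $r\circ s$ is homotopic to $\id_X$.

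Define $\psi,\psi_0:X\times U\to E$ and a compact set $Z\subset X\times U$ by
\begin{gather*}
\psi(x,y)=y-s\big(G(x,r(y))\big),\qquad \psi_0(x,y)=y-s(x),\\
Z=\{(x,y)\in X\times E:\ \|y-s(x)\|\leq\delta\}.
\end{gather*}
All zeros of $\psi$ lie in $Z$. Indeed, at a zero the point $p=G(x,r(y))$ satisfies $\|y-p\|<\varepsilon$. Hence $\|p-r(y)\|<\eta$, and so $\|r(y)-x\|<\delta/4$. Together with $\|x-s(x)\|<\varepsilon$, these inequalities give $\|y-s(x)\|<\delta$.

Let $\omega$ generate $H^N(E,E\setminus\{0\};\ZZ)$. The change of variable $y\mapsto y-s(x)$ turns $Z$ into the product of $X$ and a closed ball. By excision and the K\"unneth formula,
$$H^N\big(X\times U,(X\times U)\setminus Z;\ZZ\big)\cong H^0(X;\ZZ)=\ZZ,$$
with generator $\psi_0^*\omega$. Thus $\psi^*\omega=\lambda\,\psi_0^*\omega$ for an integer $\lambda$.

Let $\varphi:U\to X$ be continuous, and pull this identity back along $y\mapsto(\varphi(y),y)$. The preimage of $Z$ is compact, since it is closed in the compact set of points of $E$ at distance at most $\delta$ from $s(X)$. So the fixed point index of $y\mapsto s(G(\varphi(y),r(y)))$ is $\lambda$ times that of $s\circ\varphi$. By $(P_4)$,
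$$L\big(x\mapsto G(\varphi(s(x)),r(s(x)))\big)=\lambda\,L(\varphi\circ s).$$
Taking $\varphi$ constant equal to $e$ gives $L(y\mapsto G(e,y))=\lambda$. Taking $\varphi=r$ gives $L(x\mapsto G(x,x))=\lambda\chi(X)$.
\end{proof}

We now attach a self-map of $X$ to every coalition.

\begin{Def}
Fix $e\in X$ and a rule $f:X^k\to X$. For $S\subset[k]$, let $f_S(y)$ be the outcome when the members of $S$ report $y$ and all other players report $e$.
\end{Def}

The map $f_\emptyset$ is constant, so $L(f_\emptyset)=1$. The next lemma holds for every continuous rule.

\begin{Lem}\label{lem:sum}
Let $X$ be a compact connected ANR, let $f:X^k\to X$ be continuous, and let $T\subset[k]$. The equality
$$\sum_{S\subset T}(-1)^{|S|}L(f_S)=0$$
holds in $\KK$ in each of the following cases:
\begin{enumerate}
\item[(a)] $|T|>c_\KK(X)$;
\item[(b)] $X$ is a closed manifold orientable over $\KK$, $|T|\geq c_\KK(X)$, and $\deg f_S=0$ in $\KK$ for all $S\subset T$.
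\end{enumerate}
\end{Lem}

\begin{proof}
By $(P_3)$ it suffices to show that the endomorphism $\Theta=\sum_{S\subset T}(-1)^{|S|}f_S^*$ of $H^*(X;\KK)$ is zero. By $(P_2)$, each $f^*u$ is a sum of cross products $u_1\times\cdots\times u_k$ of homogeneous classes. For such a term let $R=\{j:\deg u_j>0\}$. The term contributes $u_1\cdots u_k$ to $f_S^*u$ if $R\subset S$, and $0$ otherwise. Now $\sum_{R\subset S\subset T}(-1)^{|S|}=0$ unless $R=T$. Hence $\Theta u$ is a sum of products of $|T|$ classes of positive degree. This proves (a).

In case (b), a nonzero product of this kind has degree $\dim X$, since otherwise Poincar\'e duality would give a longer nonzero product. So $\Theta$ vanishes below the top degree. In the top degree it is multiplication by $\sum_{S\subset T}(-1)^{|S|}\deg f_S=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Suppose that $f$ is such a rule. Let $S$ be a nonempty coalition, let $i,j$ be two players outside $S$, and let $F$ be a reduction associated with $\{i\},\{j\},S$. When the other players are frozen at $e$, Lemma \ref{lem:basic}(a) allows us to apply Lemma \ref{lem:diagonal} to $G(x,y)=F(x,x,y)$. We obtain
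\begin{equation}\label{eq:step}
L(f_{S\cup\{i,j\}})=\chi(X)\,L(f_S).
\end{equation}
Next, for any $x$ and any frozen positions, the map $y\mapsto F(x,x,y)$ is homotopic to $f_S$, because $X$ is path connected. If $L(f_S)\neq0$, this map has a fixed point, which must be $x$ by Lemma \ref{lem:basic}(a). Therefore
\begin{equation}\label{eq:decisive}
L(f_S)\neq0\ \Longrightarrow\ S\cup\{i,j\}\text{ is decisive}.
\end{equation}

Since $k\geq5$, no coalition of three players is decisive, by Lemma \ref{lem:basic}(b). So \eqref{eq:decisive} gives $L(f_S)=0$ for $|S|=1$. It follows that no proper coalition is decisive: for a player $l$ outside it, $f_{\{l\}}$ would be constant, with Lefschetz number $1$. Coalitions of four players are proper, so \eqref{eq:decisive} gives $L(f_S)=0$ for $|S|=2$ as well. By \eqref{eq:step} and induction, $L(f_S)=0$ for every nonempty $S$. Hence $\sum_{S\subset[k]}(-1)^{|S|}L(f_S)=1$, contrary to Lemma \ref{lem:sum}(a).
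\end{proof}

On a closed manifold, the next lemma replaces the argument with decisive coalitions.

\begin{Lem}\label{lem:degree}
Let $M$ be a closed manifold orientable over $\KK$, with any metric, and let $e\in M$. Let $F:M^3\to M$ be continuous and satisfy the Twin Condition. Put $A(y)=F(y,y,e)$ and $C(y)=F(e,e,y)$. Then, in $\KK$,
$$\deg C=\deg A=L(C)=0.$$
\end{Lem}

\begin{proof}
Write $\ell(y)=d(y,e)$ and $n=\dim M$. The map $C$ misses the points where $\ell$ is maximal. Indeed, if $C(y)$ were such a point, the Twin Condition would give $\ell(F(e,w,y))>\max\ell$ for $w\neq e$. So $\deg C=0$.

Suppose that $\deg A\neq0$. Then $A$ is onto. By Lemma \ref{lem:basic}(a), $A(y)\neq e$ for $y\neq e$, so $A(e)=e$. Put
$$B_1(y)=F(y,e,e),\qquad B_2(y)=F(e,y,e),\qquad \beta=\max(\ell\circ B_1,\ell\circ B_2).$$
Then $\beta(e)=0$, and the Twin Condition gives $\beta(y)<\ell(A(y))$ for $y\neq e$.

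Let $q$ be the least positive integer with $H=H_q(M;\KK)\neq0$. By $(P_2)$, $H_q(M^2;\KK)=H\oplus H$, and the diagonal sends $\gamma$ to $(\gamma,\gamma)$. Hence $A_*=B_{1*}+B_{2*}$ on $H$. Let $U_t=\{\ell<t\}$, and let $t_0$ be the infimum of the numbers $t$ for which $H_q(U_t;\KK)\to H$ is onto. It is finite, and it is positive because small balls lie in a contractible chart.

On the compact set $\{\ell\circ A\leq t_0\}$ we have $\beta<t_0$, and so $\beta<\sigma$ for some $\sigma<t_0$. On the compact set $\{\beta\geq\sigma\}$ we then have $\ell\circ A\geq t$ for some $t>t_0$. Consequently $B_1$ and $B_2$ map $A^{-1}(U_t)$ into $U_\sigma$. Every $\alpha\in H$ is represented by a cycle in $U_t$. By $(P_5)$, $\alpha=A_*\gamma$ for a class $\gamma$ represented by a cycle in $A^{-1}(U_t)$. So $\alpha=B_{1*}\gamma+B_{2*}\gamma$ is represented by a cycle in $U_\sigma$. This contradicts $\sigma<t_0$, and proves that $\deg A=0$.

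Finally, the only possible fixed point of $C$ is $e$, by Lemma \ref{lem:basic}(a). If $C(e)\neq e$, then $L(C)=0$. Otherwise take a chart with $e=0$, and an open ball $V$ about $0$ such that $F(x,x,y)$ lies in the chart for $x,y\in V$. The maps
$$\psi(x,y)=y-F(x,x,y),\qquad\psi_0(x,y)=y-x$$
send $\{(x,y)\in V^2:x\neq y\}$ to $\RR^n\setminus\{0\}$, and $\psi_0$ is a homotopy equivalence. So $\psi_*=\lambda\psi_{0*}$ on reduced integral homology in degree $n-1$, for some integer $\lambda$. Restricting to $x=0$ shows that $\lambda$ is the index of the fixed point of $C$, so $\lambda=L(C)$ by $(P_4)$. Restricting to $y=0$ shows that $\lambda$ is the local degree of $A$ at $e$. As $A^{-1}(e)=\{e\}$, we get $L(C)=\deg A=0$ in $\KK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:closed}]
Suppose that $f$ is such a rule, and compute in $\KK$. Applying Lemma \ref{lem:degree} to reductions of $f$, we get
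$$\deg f_S=L(f_S)=0\ \text{ for }1\leq|S|\leq k-2,\qquad \deg f_S=0\ \text{ for }|S|=2.$$

(a) Let $u$ be the generator and $c=c_\KK(M)$, so that $u^c$ spans the top cohomology. We have $f_{\{1\}}^*u=au$ for some $a\in\KK$, and $a^c=\deg f_{\{1\}}=0$. Hence $a=0$ and $L(f_{\{1\}})=1$, a contradiction.

(b) The derivation of \eqref{eq:step} is valid for every $k\geq3$. If $k\geq4$, it gives $L(f_S)=0$ for all nonempty $S$, contrary to Lemma \ref{lem:sum}(a). If $k=3$, it gives $L(f_{[3]})=0$. In this case $c_\KK(M)\leq2$, so Lemma \ref{lem:sum}(b) gives $L(f_T)=-1$ for each of the three pairs $T$. Lemma \ref{lem:sum}(a) for $T=[3]$ now reads $1-3=0$, which is false when the characteristic is not $2$.
\end{proof}

For Riemannian distances we need one more lemma, which will also serve in Section 2.

\begin{Lem}\label{lem:local}
Let $M$ be a closed Riemannian manifold and $g:M\to M$ a continuous map with a fixed point $p$. If
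$$d\big(y,g(y)\big)<d(y,p)+d\big(p,g(y)\big)\quad\text{for all }y\neq p,$$
then $\deg g=1$ in $\FF_2$.
\end{Lem}

\begin{proof}
For $y\neq p$, the inequality says that no minimizing geodesic from $y$ to $g(y)$ contains $p$. In particular $g^{-1}(p)=\{p\}$. On a small neighborhood $V$ of $p$, this geodesic is unique and depends continuously on $y$, by $(P_6)$. Sliding along it is a homotopy of maps of pairs $(V,V\setminus\{p\})\to(M,M\setminus\{p\})$ from the inclusion to $g$. So the local degree of $g$ at $p$ is $1$, and $(P_5)$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:riem}]
Fix three players. Let $p(x,\mathbf z)$ be the outcome when they all report $x$ and the others report $\mathbf z\in X^{k-3}$. We claim that
\begin{equation}\label{eq:alternative}
p(x,\mathbf z)=x\quad\text{or}\quad p(x,\mathbf z)\in\Cut(x).
\end{equation}
Suppose not. Let $F$ be the reduction to these three players with the others frozen at $\mathbf z$, and put $C(y)=F(x,x,y)$. Choose $\varepsilon>0$ so small that, for $v\in T_xM$ with $\|v\|\leq\varepsilon$, the point $y=\exp_xv$ satisfies $y\in X$, $C(y)\notin\Cut(x)$ and $d(x,C(y))>\varepsilon$. By $(P_6)$, $C(y)=\exp_xw(v)$, where $w$ is continuous and $\|w(v)\|=d(x,C(y))$. By Brouwer's theorem, the map $v\mapsto\varepsilon w(v)/\|w(v)\|$ has a fixed point. The corresponding $y$ differs from $x$ and lies on the minimizing geodesic from $x$ to $C(y)$. This contradicts Lemma \ref{lem:basic}(a) and proves \eqref{eq:alternative}.

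The set of all $(x,\mathbf z)$ with $p(x,\mathbf z)=x$ is closed. It is nonempty by \eqref{eq:cut} and \eqref{eq:alternative}. It is open by \eqref{eq:alternative}, because the distance from $x$ to $\Cut(x)$ is locally bounded away from zero. Since $X$ is connected, it is the whole of $X^{k-2}$. So every coalition of three players is decisive, and $k\leq4$ by Lemma \ref{lem:basic}(b).

If $k=4$, each $f_{\{j\}}$ is constant and $f_{[4]}=\id_X$. By $(P_2)$, every $\alpha\in\pi_q(X,e)$ is the product of the four elements $(f_{\{j\}})_*\alpha$, so it is trivial. Thus $X$ is contractible by Whitehead's theorem. (This is the usual argument for majority functions, see \cite{Samaga}.)

If $X$ is compact, then $X=M$ is a closed manifold. For a reduction $F$ as above, the map $A(y)=F(y,y,e)$ fixes $e$. By Lemmas \ref{lem:basic}(a) and \ref{lem:local}, it has degree $1$ in $\FF_2$. This contradicts Lemma \ref{lem:degree}.
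\end{proof}

It remains to construct the two examples.

\begin{proof}[Proof of Theorem \ref{Thm:sharp}]
(a) Order the four reports as $s_1\leq s_2\leq s_3\leq s_4$, and put
$$f=s_2+\lambda(s_3-s_2),\qquad \lambda=\frac12+\frac{(s_2-s_1)-(s_4-s_3)}4\in\Big[\frac14,\frac34\Big].$$
This rule is continuous and commutes with $t\mapsto1-t$. Let a player move from $y$ to the position $x\neq y$ of another player, and let $z\leq w$ be the two remaining reports. If $z\leq x\leq w$, the new outcome is $x$ and the condition holds. By symmetry we may therefore assume $x<z$. The new outcome is then
$$p=x+\lambda_0(z-x)\in(x,z),\qquad\lambda_0=\frac12-\frac{w-z}4.$$
It suffices to check that the old outcome exceeds $p$. If $y<x$, it is $x+\lambda(z-x)$ with $\lambda>\lambda_0$. If $x<y\leq z$, it is $y+\lambda(z-y)$ with $\lambda>\lambda_0$. If $y>z$, it is at least $z$. In each case it exceeds $p$.

(b) Let $Q$ be the Hilbert cube, with the metric $\sum_{m\geq1}2^{-m}|q_m-q'_m|$. For $t\in\RR/\ZZ$, let $|t|$ be the distance from $t$ to $0$. Put $X=(\RR/\ZZ)^k\times Q$. This is a compact connected ANR of cup length $k$. Write its points as $a=(a^1,\ldots,a^k,a^*)$, and let $\rho$ denote the sum metric, both on $X$ and on $X^k$. We define the rule first, and then a metric $d$ adapted to it.

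Take a dense sequence $(\mathbf z_m)$ in $X^k$ and $\eta\in(0,1/k)$ with $\eta\operatorname{diam}(X^k)\leq1$. The map $\iota(\mathbf x)=(\eta\rho(\mathbf x,\mathbf z_m))_m$ is an $\eta$-Lipschitz embedding of $X^k$ in $Q$. Set
$$f(\mathbf x)=\big(x_1^1+\tfrac12,\ldots,x_k^k+\tfrac12,\ \iota(\mathbf x)\big).$$
By Tietze's theorem there is a continuous $\Psi:X\times Q\to\RR$ with
$$\Psi(a,\iota(\mathbf x))=\frac1k\sum_{l=1}^k\rho(a,x_l).$$
Replacing $\Psi(a,q)$ by $\min_{w\in X}(\Psi(w,q)+\rho(a,w))$ preserves this formula and makes $\Psi$ $1$-Lipschitz in its first variable. The function
$$D(a,b)=\sum_{l=1}^k\big|a^l-b^l-\tfrac12\big|+\Psi(a,b^*)+\Psi(b,a^*)$$
is continuous, and it is symmetric because $\frac12=-\frac12$ in $\RR/\ZZ$.

Let $\mathbf x'$ be obtained from $\mathbf x$ by replacing $x_j$ by $a=x_i\neq x_j$. Put $\delta=\rho(x_j,a)$ and $t=|x_j^j-a^j|$. When $b$ passes from $f(\mathbf x)$ to $f(\mathbf x')$, the first term of $D(a,b)$ decreases by $t$ and the second by $\delta/k$. The third increases by at most $\rho(f(\mathbf x),f(\mathbf x'))\leq t+\eta\delta$. Since $\eta<1/k$,
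\begin{equation}\label{eq:D}
D\big(a,f(\mathbf x')\big)<D\big(a,f(\mathbf x)\big).
\end{equation}

After an increasing affine change we may assume $1\leq D\leq2$. Put
$$\rho'(a,b)=4\rho(a,b)+\max_{w\in X}|D(a,w)-D(b,w)|,\qquad d=\min(D,\rho').$$
Then $\rho'$ is a metric inducing the topology. The triangle inequality for $d$ follows from that for $\rho'$ and from
$$D(a,w)\leq2\leq D(a,b)+D(b,w),\qquad D(a,w)\leq\rho'(a,b)+D(b,w).$$
As $\min(d,1)=\min(\rho',1)$, the function $d$ is also a metric inducing the topology. For $b=f(\mathbf x)$ or $b=f(\mathbf x')$ we have $|a^i-b^i|=\frac12$, so $\rho'(a,b)\geq2$ and $d(a,b)=D(a,b)$. Thus \eqref{eq:D} gives the Twin Condition for $d$.
\end{proof}

\section{The No Show Paradox}
We now compare electorates of different sizes. Let $f^{(k)}:X^k\to X$ be the rule used when $k$ players vote.

\begin{Def}[Ch\`eze]
The pair $(f^{(k)},f^{(k+1)})$ satisfies the \emph{Participation Condition} if, for all $\mathbf x\in X^{k+1}$ and all $i$,
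$$d\big(f^{(k+1)}(\mathbf x),x_i\big)\leq d\big(f^{(k)}(\mathbf x_{-i}),x_i\big),$$
with strict inequality unless $f^{(k)}(\mathbf x_{-i})=x_i$. Here $\mathbf x_{-i}$ is $\mathbf x$ with its $i$-th entry deleted. A family $(f^{(k)})_{k\geq2}$ satisfies the condition if all its consecutive pairs do.
\end{Def}

Our first theorem contains Ch\`eze's as the case of the round sphere. The second allows any metric, at the price of unanimity.

\begin{Thm}\label{Thm:noshow}
Let $M$ be a closed Riemannian manifold and $k\geq1$. No pair $(f^{(k)},f^{(k+1)})$ of rules on $M$ with $f^{(k+1)}$ continuous satisfies the Participation Condition.
\end{Thm}

\begin{Thm}\label{Thm:contractible}
Let $X$ be a compact connected ANR with any metric. If a family $(f^{(k)})_{k\geq2}$ of continuous rules on $X$ satisfies the Participation Condition and one of these rules is unanimous, then $X$ is contractible.
\end{Thm}

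\begin{proof}[Proof of Theorem \ref{Thm:noshow}]
Suppose that such a pair exists. Fix $\mathbf x\in M^k$, and put $p=f^{(k)}(\mathbf x)$ and $g(y)=f^{(k+1)}(\mathbf x,y)$. The condition for the last player gives $g(p)=p$ and $d(y,g(y))<d(y,p)$ for $y\neq p$. By Lemma \ref{lem:local} and $(P_5)$, $g$ is onto. Choose $y$ such that $g(y)$ is at maximal distance from $x_1$. At the profile $(\mathbf x,y)$, the condition for the first player requires abstention to produce an outcome strictly farther from $x_1$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:contractible}]
Let $f^{(k)}$ be unanimous, and put
$$m(x,y)=f^{(2k)}(x,\ldots,x,y,\ldots,y),$$
with $k$ copies of each point. Start from $k$ players at $x$, and add $k$ players at $y$ one at a time, either all on the right or all on the left. This gives $m(x,x)=x$ and, for $x\neq y$,
$$d(m(x,y),y)<d(x,y),\qquad d(m(y,x),y)<d(x,y).$$
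Fix $e\in X$. The maps $u(x)=m(x,e)$ and $v(x)=m(e,x)$ fix $e$ and bring every other point strictly closer to $e$. By $(P_1)$, some open ball $B$ about $e$ is contractible in $X$. On the compact set $X\setminus B$, both maps reduce the distance to $e$ by at least a fixed positive amount. Hence there is $N$ such that every composition of $N$ maps from $\{u,v\}$ sends $X$ into $B$, and so is trivial on homotopy groups.

Let $\alpha\in\pi_q(X,e)$ with $q\geq1$. Since $m(x,x)=x$, $(P_2)$ gives $\alpha=u_*(\alpha)\,v_*(\alpha)$. Iterating $N$ times expresses $\alpha$ as a product of $2^N$ trivial elements. So $X$ is contractible by $(P_1)$.
\end{proof}

On a convex subset of $\RR^n$, the arithmetic means form a unanimous family with the Participation Condition. Moreover, unanimity cannot be dropped from Theorem \ref{Thm:contractible}. Let $X$ be any subset of $\RR^n$ containing the unit ball, with the Euclidean distance, and let $f^{(k)}(\mathbf x)$ minimize
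$$\frac1{1-\|p\|^2}+\sum_{j=1}^k\|p-x_j\|^2\qquad\text{over }\|p\|<1.$$
This function tends to infinity at the boundary and has positive definite Hessian. So its minimizer $p$ is unique and continuous in $\mathbf x$. A new player at $y=p$ leaves it unchanged. A new player at $y\neq p$ makes the gradient at $p$ nonzero, so the minimizer moves. The old function then increases while the new one decreases, so the distance to $y$ strictly decreases. Thus the Participation Condition holds, even if $X$ is a noncontractible polyhedron.

\section*{Appendix: A topological and geometric toolkit}
Unless another source is given, the facts below can be found in \cite{Hatcher} or \cite{DoldBook}.

\medskip
$(P_1)$ A compact metric space is an ANR if it is homeomorphic to a retract of an open subset of a Banach space. Examples are finite polyhedra, compact manifolds, the Hilbert cube, and finite products of these. Every point of a compact ANR $X$ has a neighborhood contractible in $X$. Moreover $X$ has the homotopy type of a finite complex \citep{West}. So if $X$ is connected, it is path connected, and it is contractible when its homotopy groups vanish. The inclusion of a compact set in a Banach space is a uniform limit of continuous maps into finite-dimensional subspaces (Schauder approximation, see \cite{GranasDugundji}).

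\medskip
$(P_2)$ For a compact ANR $X$, the homology and cohomology of $X^k$ over a field are the $k$-th tensor powers of those of $X$. For any based space and $q\geq1$, we have $\pi_q(X^k)=\pi_q(X)^k$, and the diagonal image of $\alpha$ is the product of its images under the $k$ coordinate inclusions.

\medskip
$(P_3)$ The Lefschetz number of a continuous self-map $g$ of a compact ANR $X$ is
$$L(g)=\sum_q(-1)^q\operatorname{tr}\big(g^*\mid H^q(X;\QQ)\big).$$
It is an integer and a homotopy invariant. Its image in a field $\KK$ is given by the same formula with coefficients in $\KK$. It equals $1$ for a constant map and $\chi(X)$ for the identity. If $L(g)\neq0$, then $g$ has a fixed point, see \cite{GranasDugundji}.

\medskip
$(P_4)$ Let $U\subset\RR^N$ be open, and let $t:U\to\RR^N$ be continuous with all its fixed points in a compact set $Y\subset U$. The fixed point index of $t$ is the value of $(\id-t)^*\omega$ on the orientation class in $H_N(U,U\setminus Y;\ZZ)$, where $\omega$ is the positive generator of $H^N(\RR^N,\RR^N\setminus\{0\};\ZZ)$. We use two forms of the Lefschetz--Hopf theorem \citep[Chapter VII]{DoldBook}. If $t=s\circ u$, where $u:U\to X$ and $s:X\to U$ are continuous and $X$ is a compact ANR, then the index of $t$ is $L(u\circ s)$. If a self-map of a closed manifold has exactly one fixed point, then its Lefschetz number is its index near that point, computed in a chart.

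\medskip
$(P_5)$ Let $M$ be a closed $n$-manifold oriented over $\KK$. A continuous map $g:M\to M$ acts on $H_n(M;\KK)$ and $H^n(M;\KK)$ by a scalar $\deg g\in\KK$. If $\deg g\neq0$, then $g$ is onto. If a point has a single preimage, then $\deg g$ is the local degree at that preimage. If $\deg g\neq0$ and $U\subset M$ is open, then $g_*:H_q(g^{-1}(U);\KK)\to H_q(U;\KK)$ is onto. Indeed, $g:g^{-1}(U)\to U$ is proper, and the Poincar\'e duality isomorphisms $\mathcal D:H_c^{n-q}\to H_q$ satisfy $g_*\mathcal Dg^*=(\deg g)\mathcal D$.

\medskip
$(P_6)$ In a complete connected Riemannian manifold, $\Cut(x)$ is closed, and its distance to $x$ is locally bounded away from zero. Each $p\notin\Cut(x)$ equals $\exp_xw$ for a unique $w$ with $\|w\|=d(x,p)$, and $w$ is continuous in $p$. Every point has a neighborhood in which any two points are joined by a unique minimizing geodesic, depending continuously on its ends. See \cite{Lee}.

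\end{document}
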